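# Random Update Times against Smart Spoofers: A Sharp Threshold for Distributed State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of observers estimates the state of a linear time-invariant (LTI) system. It is attacked by smart spoofers, which are Byzantine nodes that also impersonate a changing set of regular nodes. Randomizing the update times has been proposed as a defense, and we determine how much it achieves. The nodes share a clock, know the model, exchange real numbers and hold no secret keys. The plant and the directed graph are arbitrary. The update patterns are i.i.d., and the spoofers may foresee them fully, partly or not at all. To each eigenvalue with $|\lambda|\ge1$ we attach an exponent $E_\lambda$, the value of a finite-dimensional relative entropy minimization. The $p$-th moment of the error can be kept bounded if $p\log|\lambda|<E_\lambda$ for all these eigenvalues. No observer can do so if one inequality is strictly reversed, provided that spoofers able to save capacity have a large enough reserve. In two broad cases, finite memory suffices. For Bernoulli updates and a forging budget at each receiver, we find the exponent in closed form. The connectivity needed for a positive exponent is then independent of the update probability if reading times are hidden. It grows like the inverse of that probability if only transmission times are hidden.

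## 1 Introduction

Resilient estimation algorithms usually assume that a packet comes from the node whose name it carries. Without this guarantee, a few compromised nodes can corrupt different links at different times, and no fixed set of links can be trusted. If the plant is unstable, even a temporary deception is costly, because the error grows exponentially while it lasts.

Safi [1] introduced *smart spoofers* to model this threat. Suppose that each node has at most $f$ spoofers as neighbors, each spoofer uses $\alpha$ identities per step, and nodes update at least once in $\bar k$ steps. For noise-free plants with real simple eigenvalues, [1] proposes strong $(3\alpha\bar kf+1)$-robustness as a sufficient condition for estimation. It then argues that random update times lower the requirement to $3(\alpha+1)f+1$, since the spoofers cannot anticipate them. This raises three questions. What is the best that any observer can do with random update times? Which times must be hidden? How unstable may the plant be?

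For Byzantine nodes with authentic identities, Mitra and Sundaram [2] gave necessary cut conditions and separate sufficient robustness conditions. The closest work on random links is their paper [3], which gives a sufficient condition for mean-square stability under independent packet drops, for real distinct eigenvalues. Time-varying graphs are treated in [4], and exact conditions for reliable communication over them in [5]. Without adversaries, the stability threshold over an erasure network is set by the cut most likely to fail [6]. Random transmission times are used against jamming in [7]. In information theory, moment stability is tied to error exponents in [8], and cut bounds for the exponents of noisy networks appear in [9]. None of these works gives a threshold under impersonation.

The contributions of this paper, under the model of Section 2, are:

- **A sharp threshold (Theorem 1).** For every plant and graph, $p\log|\lambda|=E_\lambda$ separates possibility from impossibility, over all observers. Equality is left undecided. If spoofers can save capacity, impossibility is proved for large enough reserves.
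- **A finite-memory observer (Theorem 2).** It attains the threshold if the updates are foreseen, or if impersonation power does not depend on the spoofers' locations. In general it attains at least half of the exponent.
- **Closed forms for Bernoulli updates (Theorem 3).** With a forging budget at each receiver, the intuition of [1] holds for hidden reading times and fails for hidden transmission times.
- **The need for nested cuts (Example 2).** The best attack may hold one cut for a while and then retreat to another.

Several ideas are adapted from earlier work. The converse combines the two-execution argument, as used in [2], with symmetrization from arbitrarily varying channels [10]. The supermartingale bound is in the spirit of adversarial hypothesis testing [11]. The finite-memory observer draws on reliability weights [12], noisy search on a tree [13] and zooming [14].

Section 2 states the problem and Section 3 describes the observers. Section 4 proves the main results, Section 5 gives examples, and Section 6 concludes.

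## 2 Preliminaries and Problem Statement

### 2.1 Notations

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is directed and has $N$ nodes. The in-neighbors of $i$ form $\mathcal N_i$. A set $F$ is *$f$-local* if $|\mathcal N_i\cap F|\le f$ for all $i\notin F$. The graph is *strongly $r$-robust* with respect to $\mathcal S$ if every nonempty $U\subseteq\mathcal V\setminus\mathcal S$ contains a node with at least $r$ in-neighbors outside $U$.

We write $\sigma_U(A)$ for the eigenvalues of $A$ with $|\lambda|\ge1$, and $\Pi_\lambda$ for the spectral projector onto the generalized eigenspace $\mathcal Z_\lambda\subseteq\mathbb C^n$. Relative entropy is $D(\cdot\|\cdot)$, where a number stands for a Bernoulli law. Logarithms are natural, and $c$ denotes positive constants that may change from line to line.

### 2.2 System Dynamics and Distributed Observers

The plant and measurements are

$$x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k],\tag{1}$$

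with $x[k]\in\mathbb R^n$. The disturbances are arbitrary sequences with $\|w[k]\|,\|v_i[k]\|\le\delta$, where $\delta\ge0$.

**Definition 1 (Blind set).** A nonempty $U\subseteq\mathcal V$ is *$\lambda$-blind* if some $v\neq0$ satisfies $Av=\lambda v$ and $C_iv=0$ for all $i\in U$.

Communication follows *update patterns* $\omega[k]$, drawn independently from a law $\mu$ with full support on a finite set $\Omega$. A pattern $\omega$ specifies:

- which links are *read* by their receivers;
- which of the read links are *live*, that is, carry a transmission;
- a local signal $\omega_i$ for each node, which at least tells it which incoming links it reads;
- a preview $\psi(\omega)$ for the spoofers.

The updates are *foreseen* if $\psi(\omega)=\omega$ and *hidden* if $\psi$ is constant.

The *history* $h_i[k]$ consists of the measurements of node $i$ up to time $k$, and its local signals and readings up to step $k-1$. A *distributed observer* is any measurable rule that forms each node's packets and estimate $\hat x_i[k]$ from its history. It may use additional coins, which the spoofers see when they are tossed.

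### 2.3 Adversarial Model

The spoofers form a fixed, unknown set $F$ from a known family $\mathfrak F$, such as the $f$-local sets. All other nodes are *regular*.

**Definition 2 (Moves and reserve).** The set $F$ has a finite set $\mathcal M_F$ of *moves*. A move $a$ *seizes* a set of links $B_F(a)$, which includes all links leaving $F$. It has a rational vector $g_F(a)$ of net expenditures, and there is an *idle* move with $g_F\le0$. With *reserve* $\beta\ge0$, the moves must satisfy, componentwise,

$$\sum_{s\in J}g_F(a[s])\le\beta\qquad\text{for every time interval }J.\tag{2}$$

If $g_F\equiv0$ for all $F$, we say that there is *no saving*.

For spoofers like those of [1], a move lists the other identities that each spoofer assumes. It seizes $(j,i)$ if $j$ is on the list of a spoofer in $\mathcal N_i$. A hard capacity limits the length of each list. A capacity of $\alpha$ that can be saved gives $g_F$ one component per spoofer, equal to its list length minus $\alpha$. In our model a spoofer's own identity is free, and a forgery is charged at the step at which it is read.

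Step $k$ proceeds as follows.

1. The nodes form their packets and estimates, and $\omega[k]$ is drawn.
2. The spoofers choose $a[k]$, possibly at random. They know the algorithm, the plant trajectory, the whole past and $\psi(\omega[k])$, but nothing else about present or future patterns.
3. The spoofers learn $\omega[k]$. On each seized link that is read, they choose the reading. This may be the symbol $\bot$, meaning "nothing new".
4. An unseized live link delivers the packet formed at time $k-\tau$, where the spoofers choose $\tau\in\{0,\dots,\bar\tau\}$. It shows $\bot$ if $k<\tau$. Every other unseized link that is read shows $\bot$.

Forging $\bot$ is natural when a receiver keeps only the last packet, since the old packet can be written back.

### 2.4 Problem Statement

**Assumption 1.** The nodes share a clock and know the model, including $\mathcal G$, all $C_i$, $\mu$, $\delta$, $\beta$ and $\bar\tau$. Packets may contain real numbers.

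**Definition 3 (Resilience).** Let $p>0$. An observer is *$p$-resilient* if there are $c$, $\gamma\in(0,1)$ and, for each $R$, a constant $c_R$ such that

$$\mathbb E\|\hat x_i[k]-x[k]\|^p\le c\,\delta^p+c_R\gamma^k$$

for all $k$, all $F\in\mathfrak F$, all attacks and disturbances, all $\|x[0]\|\le R$ and all $i\notin F$. For $\delta=0$, it achieves *resilient omniscience* if every regular node's error tends to zero almost surely, for every initial state and attack.

The problem is to decide when such observers exist.

## 3 Resilient Distributed Observers

Each component $z[k]=\Pi_\lambda x[k]$ with $\lambda\in\sigma_U(A)$ is estimated separately, and the output is the real part of the sum. The stable components are estimated by zero, with an error of at most $c\delta+cR\gamma^k$.

Fix $\lambda\in\sigma_U(A)$ and $\rho>|\lambda|$. Give $\mathcal Z_\lambda$ an inner-product norm in which $A$ has operator norm less than $\rho$. The parameters $\rho$, $E$, $L$ and $H$ are chosen in Section 4.

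### 3.1 Runs and Their Costs

In *flooding from time $t_0$*, every node sends its time-stamped history since $t_0$. A reading at step $s$ is recorded as $\bot$ unless it has the format of such a history of the sender at a time in $[t_0,s]$.

A *run* on $[t_0,k]$ is any possible course of this protocol. It consists of a spoofer set, a state $x[t_0]$, admissible disturbances, patterns, moves satisfying (2), delays and forged readings. A run *explains* the history of node $i$ if $i$ is regular in it and has that history.

For a law $P$ on $\Omega\times\mathcal M_F$, put

$$\Lambda_P(\omega,a)=\frac{P(\omega,a)}{\mu(\omega)\,P(a\mid\psi(\omega))},\qquad I(P)=\mathbb E_P\log\Lambda_P,$$

with $\Lambda_P=0$ off the support of $P$. Equivalently, $I(P)$ is the least relative entropy from $P$ to a law of the form $\mu(\omega)\kappa(a\mid\psi(\omega))$. These are the laws that spoofers can produce. Hence $I$ is nonnegative and convex. It is continuous, being $D(P_\omega\|\mu)$ plus the conditional mutual information of $\omega$ and $a$ given $\psi$.

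Let $P_J$ be the empirical law of $(\omega[s],a[s])$ over an interval $J$. The *cost* of a run on $[t,k)$ is

$$K(t,k)=\max\sum_r|J_r|\,I(P_{J_r}),$$

where the maximum is over families of at most $N$ disjoint intervals in $[t,k)$. It measures how much luck the spoofers needed.

### 3.2 State Estimation with Full Memory

The nodes flood from time $0$. At time $k$, node $i$ forms sets $X_0,\dots,X_{k+1}$ in $\mathcal Z_\lambda$.

For $d\le k$, the set $X_d$ contains the values $z'[k]$ of all runs that explain its history and have cost $K'(k-d,k)<E(d-L)$. The set $X_{k+1}$ is the closed ball of radius $\rho^k$ about zero. The node finds the smallest $d$ for which $X_d\cap\dots\cap X_{k+1}$ is nonempty, and outputs a point of this intersection.

### 3.3 State Estimation with Finite Memory

Flooding restarts at the times $mH$, $m=0,1,\dots$. Between frames, a node keeps one point $o_m=(\xi_m,\zeta_m)$ of $\mathcal Z_\lambda\times(0,\infty)$, consisting of an estimate and a scale. Initially $o_0=(0,1)$.

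This half-space carries the hyperbolic metric $(\|d\xi\|^2+d\zeta^2)/\zeta^2$, whose distance satisfies

$$\cosh\operatorname{dist}\big((\xi,\zeta),(\xi',\zeta')\big)=\frac{\|\xi-\xi'\|^2+\zeta^2+\zeta'^2}{2\zeta\zeta'}\ge\frac{\|\xi-\xi'\|}{\zeta'}.\tag{3}$$

Put $\varepsilon_m=\delta+e^{-m}$ and $\Gamma=E(H-L)$. For $mH\le k<(m+1)H$, the node outputs $A^{k-mH}\xi_m$. At the end of the frame it does the following.

1. It finds a run of least cost $\hat K_m$ on the frame that explains its history. Let $\hat z_m$ be the value of $z[mH]$ in that run.
2. It moves from $o_m$ along the geodesic toward $(\hat z_m,\varepsilon_m)$ by the distance $(\Gamma-\hat K_m)_+/p$, stopping if it arrives.
3. It applies $\Phi(\xi,\zeta)=(A^H\xi,\rho^H\zeta)$ to obtain $o_{m+1}$.

Each node stores and sends a number of reals that is bounded in time. In both observers, the runs and histories on a finite horizon form semialgebraic sets, so all selections can be made measurably.

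## 4 Main Results

### 4.1 The Spoofing Exponent

**Definition 4 (Coupling).** Let $F,F'\in\mathfrak F$, and let $U$ be nonempty and disjoint from $F\cup F'$. A quadruple $(\omega,a,\omega',a')$ with $a\in\mathcal M_F$ and $a'\in\mathcal M_{F'}$ is *$U$-compatible* if:

1. $\omega_i=\omega_i'$ for all $i\in U$;
2. each link $(j,i)\notin B_F(a)\cup B_{F'}(a')$ with $i\in U$ is either live in neither pattern, or live in both and has $j\in U$.

A *$U$-coupling* is a law $Q$ on compatible quadruples whose marginals $P$ of $(\omega,a)$ and $P'$ of $(\omega',a')$ satisfy $\mathbb E_Pg_F\le0$ and $\mathbb E_{P'}g_{F'}\le0$.

**Definition 5 (Spoofing exponent).** For $\lambda\in\sigma_U(A)$, let

$$E_\lambda=\min\ \max\Big\{\sum_rt_rI(P_r),\ \sum_rt_rI(P_r')\Big\}.\tag{4}$$

The minimum is over $F,F'\in\mathfrak F$, chains $U_1\supseteq U_2\supseteq\cdots$ of at most $N$ $\lambda$-blind sets disjoint from $F\cup F'$, $U_r$-couplings $Q_r$, and weights $t_r\ge0$ with sum one.

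Let $\bar E_\lambda$ be the minimum of $\frac12\big(I(P)+I(P')\big)$ over $F,F'$, a single such set $U$ and a $U$-coupling. An empty minimum is $+\infty$.

Comparing a maximum with an average and with a sum gives

$$\bar E_\lambda\le E_\lambda\le2\bar E_\lambda.\tag{5}$$

**Proposition 1.** We have $E_\lambda=\bar E_\lambda$ in each of the following cases:

(a) the updates are foreseen;

(b) the moves and expenditures do not depend on $F$, and $B_F(a)$ is the union of the links leaving $F$ with a set $B(a)$.

*Proof.* By (5), we may assume $\bar E_\lambda<\infty$. Take a coupling that attains it.

In case (a), $I(P)=D(P_\omega\|\mu)$. Say $I(P)\le I(P')$. Replacing $\omega'$ by $\omega$ preserves compatibility and expenditures, and makes both costs equal to $I(P)\le\bar E_\lambda$.

In case (b), exchanging $(\omega,a)$ with $(\omega',a')$ gives another coupling for the same $F,F',U$. By convexity, the average of the two couplings has both costs at most $\bar E_\lambda$. ∎

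### 4.2 Analysis of the Estimation Strategy

The first lemma shows that two explanations cannot both be cheap if they disagree about the distant past.

**Lemma 1.** Let $0<E<E_\lambda$. There are $c_0,L>0$ with the following property. Suppose two runs on $[t_0,k]$ explain the same history of node $i$, and $\|z[t]-z'[t]\|>c_0\delta$ for some $t\in[t_0,k]$. Then

$$\max\{K(t,k),K'(t,k)\}\ge E(k-t-L).$$

If $0<E<\bar E_\lambda$, the same holds with the conclusion $K(t,k)+K'(t,k)\ge2E(k-t-L)$.

*Proof.* Relax the expenditure constraints of Definition 4 from $0$ to $\eta>0$. By compactness and continuity of $I$, the relaxed exponents tend to $E_\lambda$ and $\bar E_\lambda$ as $\eta\downarrow0$. Fix $\eta$ so that the relevant one exceeds $E$, and put

$$L=n+N(\bar\tau+1+\beta/\eta).$$

Since costs are nonnegative, we may assume $k-t>L$.

Let $W[s]$ be the set of nodes that are regular in both runs and have the same history in both at time $s$. These sets are nonincreasing in $s$ and contain $i$.

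*Step 1: the set $W=W[t+n-1]$ is $\lambda$-blind.* Let $O_W$ stack the observability matrices of its nodes. Their measurements agree on $[t,t+n-1]$, so $\|O_W(x[t]-x'[t])\|\le c\delta$.

Suppose $W$ is not blind. Since $\Pi_\lambda$ is a polynomial in $A$, the space $\Pi_\lambda\ker O_W$ is an $A$-invariant subspace of $\mathcal Z_\lambda\cap\ker O_W$. It contains no eigenvector, so it is zero. Hence $\Pi_\lambda=M_WO_W$ for some matrix $M_W$, and $\|z[t]-z'[t]\|\le c_W\delta$. Taking $c_0$ larger than these finitely many constants $c_W$ gives a contradiction.

*Step 2: compatibility.* Suppose $s-\bar\tau\ge t+n-1$, $s<k$, and $W[s-\bar\tau]=W[s+1]=U$. We claim that the quadruple at step $s$ is $U$-compatible.

The local signals of the nodes in $U$ agree, since they are part of the histories. Consider a link $(j,u)$ with $u\in U$ that is seized in neither run. Then $j$ is regular in both. In each run, $u$ records a packet on this link exactly when it is live. The records agree, so the link is live in both runs or in neither. If it is live, the two packets are equal histories of $j$ with the same stamp $s-\tau$. Thus $j\in W[s-\tau]=U$.

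*Step 3: counting.* The times in $[t+n-1,k]$ split into at most $N$ intervals on which $W[\cdot]$ is constant. Remove the first $\bar\tau$ times and the last time from each. Then discard intervals that are empty or shorter than $\beta/\eta$. The remaining intervals $J_r$ have total length $T\ge k-t-L$. The corresponding sets $U_r$ are nested and blind.

By Step 2, the empirical law of the quadruples on $J_r$ is supported on $U_r$-compatible ones. By (2), its mean expenditures are at most $\beta/|J_r|\le\eta$. It is therefore a relaxed coupling, with marginals $P_{J_r}$ and $P'_{J_r}$.

Taking $t_r=|J_r|/T$ in the relaxed form of (4) proves the first claim. For the second, sum the inequalities $|J_r|\big(I(P_{J_r})+I(P'_{J_r})\big)\ge2E|J_r|$. ∎

The next lemma shows that the actual run is rarely expensive.

**Lemma 2.** There is a constant $M$ such that, under every attack,

$$\mathbb E\big[e^{K(t,k)}\,\big|\,\text{the past before }\omega[t]\text{ is drawn}\big]\le(k-t+1)^M.$$

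*Proof.* Given the past, $(\omega[s],a[s])$ has a law $\mu(\omega)\kappa(a\mid\psi(\omega))$ for some kernel $\kappa$. For any fixed $P$, grouping the patterns by their preview $u$ gives

$$\sum_{\omega,a}\mu(\omega)\kappa(a\mid\psi(\omega))\Lambda_P(\omega,a)=\sum_{u,a:\,P(u,a)>0}\kappa(a\mid u)P(u)\le1.$$

So for fixed disjoint intervals $J_r$ and fixed laws $P_r$, the product

$$\prod_r\prod_{s\in J_r}\Lambda_{P_r}(\omega[s],a[s])$$

has conditional mean at most one. It equals $\exp\sum_r|J_r|I(P_r)$ whenever $P_{J_r}=P_r$ for all $r$.

Thus $e^{K(t,k)}$ is at most the sum of these products over all choices of intervals and possible empirical laws. There are at most $(k-t+1)^M$ choices, with $M=N(2+|\Omega|\max_F|\mathcal M_F|)$. ∎

### 4.3 The Threshold

**Theorem 1.** Consider the model of Section 2, and let $p>0$.

(i) If $p\log|\lambda|<E_\lambda$ for all $\lambda\in\sigma_U(A)$, then a $p$-resilient observer exists for every $\delta$, $\bar\tau$ and $\beta$.

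(ii) If $p\log|\lambda|>E_\lambda$ for some $\lambda\in\sigma_U(A)$, there is a finite $\beta_0$ such that no observer is $p$-resilient when $\beta\ge\beta_0$. The worst-case $p$-th moment grows exponentially along a sequence of times, even without disturbances or delays. With no saving, $\beta_0=0$.

(iii) Let $\delta=0$. Resilient omniscience is achievable if $E_\lambda>0$ for all $\lambda\in\sigma_U(A)$. With no saving, this condition is also necessary.

*Proof of (i).* For each $\lambda$, choose $\rho>|\lambda|$ and $E$ with $p\log\rho<E<E_\lambda$. Use the observer of Section 3.2, with $L$ from Lemma 1.

By that lemma, any two runs contributing to $X_d$ have values of $z[k-d]$ within $c_0\delta$ of each other. Propagating through (1) gives $\operatorname{diam}X_d\le c\delta\rho^d$ for $d\le k$.

Since $\rho>1$ and $A$ has norm less than $\rho$ on $\mathcal Z_\lambda$, we have $z[k]\in X_{k+1}$ for all $k\ge k_0(R,\delta)$. The errors before $k_0$ are deterministically bounded and are absorbed in $c_R$. Assume $k\ge k_0$.

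Let $d^*$ be the least $d\in\{0,\dots,k+1\}$ such that the actual run satisfies

$$K(k-d',k)<E(d'-L)\qquad\text{for all }d\le d'\le k.$$

The inequality fails for $d'=0$, so $d^*\ge1$. The point $z[k]$ lies in $X_{d^*}\cap\dots\cap X_{k+1}$. Hence the estimate also lies in $X_{d^*}$, and the error is at most $\operatorname{diam}X_{d^*}$.

If $d^*=d$, the inequality fails for $d'=d-1$. Lemma 2 and Markov's inequality give $\Pr(d^*=d)\le d^Me^{-E(d-1-L)}$. The $p$-th moment of the error is therefore at most

$$c\,\delta^p\sum_{d\ge1}d^M(\rho^pe^{-E})^d+c\,(k+1)^M(\rho^pe^{-E})^k.$$

Since $\rho^pe^{-E}<1$, this has the required form. Combining the finitely many components proves (i).

*Proof of (ii).* The couplings for given $F,F',U$ form a rational polytope, and $I$ is continuous. We can therefore choose data in (4), with rational $Q_r$ and rational $t_r>0$, whose value $E$ satisfies

$$2\epsilon:=p\log|\lambda|-E>0.$$

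Let $v$ be an eigenvector witnessing that $U_1$ is blind, chosen real if $\lambda$ is real. Let $x^\circ$ be $\operatorname{Re}v$ scaled to unit length. Then $C_jA^kx^\circ=0$ for all $j\in U_1$ and all $k$. Also $\|A^kx^\circ\|\ge c|\lambda|^k$. For nonreal $\lambda$, this holds because $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent.

*Good sequences.* Let $S$ be the number of quadruples. Choose $H$ so that all $HQ_r$ are integer-valued and $S\log(H+1)\le\epsilon H$. Take any $k$ for which all $t_rk$ are multiples of $H$. Divide $[0,k)$ into consecutive phases of lengths $t_1k,t_2k,\dots$, and divide the phases into blocks of length $H$.

Call a sequence $Z$ of $k$ quadruples *good* if every block in phase $r$ has empirical law $Q_r$. Let $\mathbf Q$ draw the entries independently, using $Q_r$ in phase $r$. Each block has the required empirical law with probability at least $(H+1)^{-S}$ [15, Theorem 11.1.4]. Hence

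$$\mathbf Q(\text{good})\ge e^{-\epsilon k}.$$

On a good sequence, each full block has nonpositive expenditure. Both move sequences therefore satisfy (2) with reserve $\beta_0=2H\max_{F,a}\|g_F(a)\|_\infty$.

*Twin executions.* Fix any observer and its additional coins. Suppose that each entry of $Z$ is compatible for the set of its phase. Define two executions, without disturbances or delays:

- the first has spoofer set $F$, initial state $0$, and patterns and moves $(\omega,a)$;
- the second has spoofer set $F'$, initial state $x^\circ$, and patterns and moves $(\omega',a')$.

In phase $r$, the same links into $U_r$ are read in both. If such a link is seized in exactly one execution, it shows there the reading from the other execution. All other seized links that are read show $\bot$.

By induction, the nodes of $U_r$ have equal histories in the two executions throughout phase $r$. Indeed, their measurements and local signals agree. Their readings on links seized in either execution agree by construction. By compatibility, every other link that they read shows $\bot$ in both executions, or carries in both the packet of a node of $U_r$. The induction passes from one phase to the next because the sets are nested.

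The construction at step $s$ uses only the entries of $Z$ and the coins up to step $s$.

*The attacks.* In phase $r$, the spoofers $F$ draw $a[s]$ from $P_r(\cdot\mid\psi(\omega[s]))$. After learning $\omega[s]$, they draw a fictitious $(\omega'[s],a'[s])$ from $Q_r(\cdot\mid\omega[s],a[s])$. They then act as in the first execution.

If a conditional law is undefined, or the drawn move would violate (2), they give up. From then on they show $\bot$, and every move not yet played is idle. This attack is admissible for $\beta\ge\beta_0$, and it never gives up along a good sequence. It produces a given good $Z$, independently of the observer's coins, with probability

$$\frac{\mathbf Q(Z)}{\prod_s\Lambda_{P_{r(s)}}(\omega[s],a[s])}=\mathbf Q(Z)\,e^{-k\sum_rt_rI(P_r)}\ge\mathbf Q(Z)\,e^{-kE},$$

where $r(s)$ is the phase of step $s$. The mirrored attack by $F'$ satisfies the same bound.

For each good $Z$, a node in the last set of the chain outputs the same estimate in both executions. One of its two errors is at least $\|A^kx^\circ\|/2$. The sum of its $p$-th moments under the two attacks is thus at least

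$$c\,|\lambda|^{pk}e^{-k(E+\epsilon)}=c\,e^{\epsilon k}.$$

*Proof of (iii).* If all exponents are positive, then (i) applies for small $p$. With $\delta=0$, the $p$-th moments are summable over $k$, so the errors tend to zero almost surely.

Conversely, suppose $E_\lambda=0$ and there is no saving. By (5), some blind set $U$ has a coupling $Q$ with $I(P)=I(P')=0$. Thus $P(\omega,a)=\mu(\omega)P(a\mid\psi(\omega))$, and likewise for $P'$.

Run the two attacks above with one infinite phase. They never give up, and both generate i.i.d. quadruples with law $Q$. The sequence of estimates of a node in $U$ has the same law under both attacks. It cannot almost surely approach both $0$ and $A^kx^\circ$, because $\|A^kx^\circ\|\ge c$. ∎

**Remark 1.** The condition $I(P)=0$ is linear in $P$, so positivity of $E_\lambda$ is decided by finitely many linear programs. Without spoofers, $e^{-E_\lambda}$ is the largest probability that no live link enters a $\lambda$-blind set. This is a cut condition of the type found in [6].

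### 4.4 Observers with Finite Memory

**Theorem 2.** Suppose $p\log|\lambda|<\bar E_\lambda$ for all $\lambda\in\sigma_U(A)$. For every $\delta$, $\bar\tau$ and $\beta$, the observer of Section 3.3 is $p$-resilient for suitable parameters. In particular, finite memory attains the threshold in both cases of Proposition 1. For $\delta=0$, it achieves resilient omniscience whenever all $E_\lambda$ are positive.

*Proof.* Choose $\rho>|\lambda|$ and $E$ with $p\log\rho<E<\bar E_\lambda$. Take $c_0,L$ from the second part of Lemma 1. Let $K_m$ be the actual cost of frame $m$, so that $\hat K_m\le K_m$. Put

$$o_m^*=(z[mH],\varepsilon_m),\qquad\Delta_m=\operatorname{dist}(o_m,o_m^*).$$

We claim that, after the geodesic move, the distance to $o_m^*$ is at most

$$\big(\Delta_m+(K_m-\Gamma)/p\big)_++2c_0.\tag{6}$$

Suppose first that $\|\hat z_m-z[mH]\|\le c_0\delta$. Then the target is within distance $c_0$ of $o_m^*$. The node either reaches the target or moves toward it by at least $(\Gamma-K_m)/p$. This gives (6).

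Otherwise, Lemma 1 gives $K_m+\hat K_m\ge2\Gamma$. Hence $K_m\ge\Gamma$ and $(\Gamma-\hat K_m)_+\le K_m-\Gamma$. The triangle inequality again gives (6).

The map $\Phi$ does not increase hyperbolic lengths, because $\|A^H\|\le\rho^H$. Moreover,

$$\|z[(m+1)H]-A^Hz[mH]\|\le c\delta\rho^H,\qquad1\le\varepsilon_m/\varepsilon_{m+1}\le e.$$

A horizontal segment followed by a vertical one shows that $\operatorname{dist}(\Phi o_m^*,o_{m+1}^*)\le c+H\log\rho$. Together with (6), this yields

$$e^{p\Delta_{m+1}}\le c\,\rho^{pH}\big(1+e^{p\Delta_m}e^{K_m-\Gamma}\big),$$

with $c$ independent of $H$. Choose $H$ so large that, for every $\lambda$,

$$c\,\rho^{pH}(H+1)^Me^{-E(H-L)}\le\tfrac12.$$

The value $\Delta_m$ is determined before $\omega[mH]$ is drawn. Lemma 2 therefore gives

$$\mathbb Ee^{p\Delta_{m+1}}\le c\rho^{pH}+\tfrac12\mathbb Ee^{p\Delta_m},$$

and so $\mathbb Ee^{p\Delta_m}\le2c\rho^{pH}+2^{-m}e^{p\Delta_0}$.

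By (3), the error during frame $m$ is at most $\rho^H(\varepsilon_me^{\Delta_m}+c\delta)$. This proves $p$-resilience. The remaining statements follow from Proposition 1, from (5), and from the summability argument in Theorem 1(iii). ∎

### 4.5 Spoof-Resilient Topologies under Randomized Update Rules

We now give each receiver its own forging budget. A move $a$ is any set of links, seized in addition to those leaving $F$. The vector $g(a)$ has one component for each node $i$, equal to the number of links of $a$ into $i$ minus a rational $b>0$. Thus at most $b$ identities are forged toward each node per step, on average.

Let $q_i\in(0,1)$, and consider two rules.

- **Random reading.** All nodes transmit at every step. Node $i$ reads all its incoming links with probability $q_i$, and none otherwise.
- **Random transmission.** All links are read at every step. Each sender transmits on its link to $i$ with probability $q_i$.

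All coins are independent, and a node's local signal consists of its own coins.

**Theorem 3.** In this setting, with hidden or foreseen updates,

$$E_\lambda=\bar E_\lambda=\min_{F,F',U}\ \sum_{i\in U}e(d_i,q_i),\qquad d_i=|\mathcal N_i\setminus(U\cup F\cup F')|.$$

Here $F,F'\in\mathfrak F$, and $U$ is $\lambda$-blind and disjoint from $F\cup F'$. We have $e(d,q)=0$ for $d\le d_0$. For $d>d_0$, it is positive and given by the following table.

| Rule | Updates | $d_0$ | $e(d,q)$ for $d>d_0$ |
|---|---|---|---|
| Reading | hidden | $2b$ | $-\min_{\eta\ge1}\big[\frac bd\log(1-q+q\eta)+(1-\frac bd)\log(1-q+\frac q\eta)\big]$ |
| Reading | foreseen | $2b/q$ | $D(2b/d\,\Vert\,q)$ |
| Transmission | hidden | $b+b/q$ | $(d-b)\,D\big(b/(d-b)\,\Vert\,q\big)$ |
| Transmission | foreseen | $2b/q$ | $d\,D(2b/d\,\Vert\,q)$ |

*Proof.* Proposition 1(b) gives $E_\lambda=\bar E_\lambda$. Fix $F,F',U$, and call the links counted by $d_i$ *exposed*.

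*Reduction to one node.* For hidden updates, $I(P)=\mathbb E_aD(P_{\omega|a}\|\mu)$. For foreseen updates, $I(P)=D(P_\omega\|\mu)$. Since $\mu$ is a product, superadditivity and convexity of relative entropy give $I(P)\ge\sum_{i\in U}I(P^{(i)})$. Here $P^{(i)}$ is the joint law of the coins and seizures on the exposed links of $i$.

Conversely, couplings for the individual nodes can be combined independently. Give all other coins equal values in the two patterns, with their original law, and put no other links in the moves. This is a $U$-coupling, and its costs add.

It remains to minimize $\frac12(I(P)+I(P'))$ for one node with $d$ exposed links. The case $d=0$ is trivial. The constraints are $\mathbb E|a|,\mathbb E|a'|\le b$, and that each link live in either pattern belongs to $a\cup a'$. Under random reading, the two coins must also agree.

*Foreseen updates.* The mean number of live links is at most $2b$, so the average bias of the coins is at most $2b/d$. Superadditivity and convexity give the two lower bounds in the table.

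For equality, use identical patterns whose coins are independent with bias $\min\{q,2b/d\}$. Let a fair coin assign all live links to $a$ or to $a'$. This also gives cost zero when $d\le2b/q$.

*Hidden transmission.* We have

$$I(P)\ge\mathbb E_a\sum_{l\notin a}D\big(P(l\text{ is live}\mid a)\,\big\|\,q\big).$$

On average, at least $d-b$ links lie outside $a$. On average at most $b$ of them are live, since the live ones belong to $a'$. If $d>b+b/q$, Jensen's inequality gives the stated bound for $P$, and likewise for $P'$.

For equality, put $\theta=\min\{b/d,\ q/(1+q)\}$ and treat the links independently. With probability $\theta$, a link belongs to $a$ only, is live in $\omega'$, and has a fresh coin of bias $q$ in $\omega$. With probability $\theta$, the roles are reversed. Otherwise it is unseized and live in neither pattern. Both costs equal

$$d(1-\theta)\,D\big(\theta/(1-\theta)\,\big\|\,q\big).$$

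This is zero for $d\le b+b/q$ and equals the table entry otherwise.

*Hidden reading.* If $d\le2b$, let a fair coin, independent of the pattern, assign all links to $a$ or to $a'$. The cost is zero.

Otherwise, put $\theta=b/d<1/2$, $u=|a|/d$ and $u'=|a'|/d$. Let $\chi$ indicate that the node reads. For $\eta\ge1$, the function

$$\varphi(u)=\log(1-q+q\eta^{2u-1})$$

is convex and nondecreasing. The variational inequality $D(\nu\|\nu_0)\ge\mathbb E_\nu X-\log\mathbb E_{\nu_0}e^X$, applied conditionally on $a$, gives

$$I(P)\ge\mathbb E[\chi(2u-1)]\log\eta-\mathbb E\varphi(u).$$

Since $\mathbb Eu\le\theta$, we have $\mathbb E\varphi(u)\le\theta\varphi(1)+(1-\theta)\varphi(0)$. Add the same inequalities for $P'$ and use $\chi(u+u'-1)\ge0$. This proves the lower bound.

The bracket in the table vanishes at $\eta=1$, has derivative $q(2\theta-1)<0$ there, and tends to infinity. So its minimum is negative and is attained at some $\eta>1$. At that point $\theta q^+=(1-\theta)q^-$, where

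$$q^\pm=\frac{q\eta^{\pm1}}{1-q+q\eta^{\pm1}}.$$

Let $a$ contain all links with probability $\theta$, and none otherwise. Let the node read with conditional probability $q^+$ or $q^-$, respectively. Let $a'$ be the complement of $a$ when the node reads, and $a'=a$ otherwise. The identity $\theta q^+=(1-\theta)q^-$ gives $P'=P$, and all the inequalities above become equalities. ∎

**Corollary 1.** In the setting of Theorem 3, let $\mathfrak F$ be the $f$-local sets, let $b$ be an integer, and let $\delta=0$. Suppose that, for each $\lambda\in\sigma_U(A)$, the graph is strongly $(2f+2b+1)$-robust with respect to the nodes that detect $\lambda$. Then, under hidden random reading, a finite-memory observer achieves resilient omniscience for all $q_i\in(0,1)$, $\bar\tau$ and $\beta$.

*Proof.* A blind set $U$ contains no node that detects $\lambda$. So some $i\in U$ has at least $2f+2b+1$ in-neighbors outside $U$, of which at most $2f$ lie in $F\cup F'$. Hence $d_i>2b$ and $E_\lambda>0$. Apply Theorem 2. ∎

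For $b=\alpha f$, this is strong $(2(\alpha+1)f+1)$-robustness. The timing model matters in comparing it with [1]. By the table, if only transmissions are randomized, a positive exponent still needs more than $b/q$ exposed links at some node of each blind set.

## 5 Numerical Examples

**Example 1 (One follower).** A scalar plant is measured by $d$ regular sensors, which report to one follower. Spoofers outside this group forge $b=1$ identity per step on average. This is Theorem 3 with $\mathfrak F=\{\emptyset\}$.

For $q=0.1$, a positive exponent requires 3 sensors under hidden reading, 12 under hidden transmission, and 21 if the updates are foreseen.

For $d=10$ and $q=1/2$, the critical values $|\lambda|=e^{E_\lambda/2}$ for mean-square resilience against every finite reserve are:

| Rule | Hidden | Foreseen |
|---|---|---|
| Reading | 1.20 | 1.10 |
| Transmission | 4.71 | 2.62 |

Thus hidden reading needs the fewest sensors, while random transmission can tolerate more instability when sensors are plentiful.

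**Example 2 (A retreating attack).** Nodes $1,2,s,s'$ measure a scalar plant, and nodes $3,4,5,6$ measure nothing. All links are read.

- The links $(1,3),(2,3),(4,6),(5,6)$ are independently live with probability $1/2$.
- The links $(3,4),(3,5)$, and links from each of $s,s'$ to both $3$ and $6$, are always live.

The updates are hidden, the local signals are constant, and there is no saving. Exactly one of $s,s'$ is a spoofer. Besides its own links, $s$ seizes one of $(1,3),(2,3)$ per step, whereas $s'$ seizes one of $(4,6),(5,6)$.

For $F=F'$, the links that are always live exclude every coupling. For $F=\{s\}$ and $F'=\{s'\}$, they force $3\in U$ or $U=\{6\}$.

Suppose $3\in U$. The link among $(1,3),(2,3)$ that $a$ leaves unseized is live in neither pattern. Hence $I(P)\ge\log2$ and $I(P')\ge\log\frac43$.

Both bounds are attained for $U=\{3,4,5,6\}$. Draw $\omega'$ conditioned on these two links not both being live, and let $a$ leave unseized one that is not live. Keep that link silent in $\omega$, give the seized link a fresh coin, copy the other coins, and fix $a'$. For $U=\{6\}$, the two costs are interchanged.

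The best single set therefore gives the value $\log2$ in (4). Spending half of the time on each of these two sets gives $E_\lambda=\frac12\log\frac83$, which is optimal because the two costs always sum to at least $\log\frac83$. The mean-square threshold is $|\lambda|=(8/3)^{1/4}\approx1.28$.

If nodes $4,5,6$ are deleted, then $E_\lambda=\log2$ and the threshold rises to $\sqrt2$, while $\bar E_\lambda$ remains $\frac12\log\frac83$. So neither the maximum nor the average of the two costs on a single cut gives the exponent in general.

## 6 Conclusion

For i.i.d. update patterns, the protection that randomization gives against smart spoofers is measured by one exponent for each unstable or marginal mode. It accounts for the topology, the sensors, the forging capacity and the spoofers' foresight, and it gives the moment threshold over all observers.

The results leave open the case $p\log|\lambda|=E_\lambda$, the exact threshold for a given small reserve, and whether finite memory can attain $E_\lambda$ when it exceeds $\bar E_\lambda$. Both observers search over runs, and we make no claim of computational efficiency.
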